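# Block Coordinate Descent for Generalized PCA: Global Convergence and Sharp Dimension Counts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generalized PCA fits a union of subspaces by minimizing a sum of products of squared distances, and Peng and Vidal proposed doing so by block coordinate descent. We ask for which unions this objective is free of spurious local minimizers, however the data are placed on them. If subspaces of a common dimension $d\ge2$ are fitted with their true dimension, there is no such union. Fitting larger subspaces changes the answer. In codimension one or two we give a necessary and sufficient condition for every union: the fitted dimension $r$ must exceed the rank of its Dilworth truncation. For generic subspaces of dimensions $d_k$, this means $r>\sum_k(d_k-1)$. In arbitrary codimension, $r\ge\sum_k(d_k-\frac12)$ suffices, and the constant $\frac12$ is optimal. Under either condition, block coordinate descent with any fixed number of subspace iterations per block converges to a global minimizer from almost every initialization. No assumption is made on sampling, angles, or cluster sizes.

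## 1 Introduction

Let $p_1,\dots,p_m$ be non-zero points in a union of non-zero proper subspaces $S_1,\dots,S_K\subset\mathbb R^D$, with $d_k:=\dim S_k$. We study the least-squares formulation of generalized PCA (GPCA):
$$
\min_{A_1,\dots,A_b}\ F(A):=\sum_{j=1}^m\prod_{i=1}^b\|A_i^\top p_j\|^2\qquad\text{s.t.}\quad A_i\in\mathbb R^{D\times c},\ \ A_i^\top A_i=I_c. \tag{1}
$$
The $c$ columns of $A_i$ are normals to a fitted subspace $U_i:=\ker A_i^\top$ of dimension $r:=D-c$. If $b\ge K$ and $r\ge\max_kd_k$, the optimal value is zero.

As a function of block $i$, the objective is $\operatorname{tr}(A_i^\top C_iA_i)$, where
$$
C_i:=\sum_jw_{ij}\,p_jp_j^\top,\qquad w_{ij}:=\prod_{l\ne i}\|A_l^\top p_j\|^2 .
$$
This suggests the following method.

> **Algorithm 1: Block Coordinate Descent for GPCA**
>
> Choose feasible $A_1,\dots,A_b$.
>
> For $t\gets0,1,\dots$ and $i\gets1,\dots,b$: form $C_i$ from the current blocks and update $A_i$.

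We consider two updates:
$$
\operatorname{range}(A_i)\gets\text{the span of }c\text{ bottom eigenvectors of }C_i, \tag{2}
$$
$$
\operatorname{range}(A_i)\gets\varphi(C_i)\operatorname{range}(A_i). \tag{3}
$$
Rule (2) is the block exact minimization of Peng and Vidal [1]. In rule (3), $\varphi$ is a fixed analytic function with $\varphi>0$ and $\varphi'<0$ on $[0,\Lambda]$, where $\Lambda:=\sum_j\|p_j\|^{2b}$ bounds the spectrum of $C_i$. For instance, $\varphi(s)=(1-\tau s)^N$ with $0<\tau<1/\Lambda$ approximates (2) by $N$ warm-started subspace iterations. The choice $\varphi(s)=(s+\mu)^{-N}$ with $\mu>0$ uses inverse iterations instead.

The theory in [1] concerns stationarity, but a stationary point of (1) need not fit any $S_k$. This raises our question: *for which unions of subspaces does Algorithm 1 find a global minimizer, whatever the data on them?*

Section 2 gives examples, and Sections 3 and 4 place our results in the literature. Sections 5–7 develop the theory, and Section 8 discusses its limits. Proofs are in the appendix.

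## 2 Examples

**Example 1 (Two Orthogonal Planes).** Let $S_1=\operatorname{span}(e_1,e_2)$ and $S_2=\operatorname{span}(e_3,e_4)$ in $\mathbb R^4$. On each plane, take the unit vectors at angles $0,\pi/3,2\pi/3$. The clusters are balanced and isotropic. Yet with the true parameters $b=c=2$, the pair
$$U_1=\operatorname{span}(e_1,e_3),\qquad U_2=\operatorname{span}(e_2,e_4)$$
is a local minimizer with $F=3/4$ (Appendix B.1). We will see that with $c=1$ there are no spurious minimizers, for these or any other data on the two planes.

**Example 2 (Independent Subspaces).** The classical setting for subspace clustering is $\mathbb R^D=S_1\oplus\dots\oplus S_K$ with $K\ge2$. Factorization and convex methods handle it without conditions on angles [2, 3]. One would like the same for (1).

**Example 3 (Motion Segmentation).** Trajectories of points on $K$ rigid bodies, seen in $f$ frames of an affine camera, lie on $K$ subspaces of $\mathbb R^{2f}$ of dimension at most four [2]. These subspaces can intersect. Generic ones of dimension four are independent only if $2f\ge4K$.

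## 3 Prior Art on GPCA: From Local to Global

**The Product Objective.** Formulation (1) appears in Vidal's ***2003*** thesis [4, Eq. 3.87]. Algebraic GPCA [5] avoids its non-convexity by fitting unfactored polynomials. In ***2016***, Zhong, Jain, and Dhillon [6] analyzed product objectives for mixed regression and subspace clustering. Their guarantees require random data and a good initialization, though they reported empirical success from random starts. In ***2023***, Peng and Vidal [1] treated (1) as an instance of block coordinate descent on manifolds. Their theory and that of Li et al. [7] address stationary points.

**Other Non-Convex Objectives.** Tsakiris and Vidal [8] studied global minimizers of an $\ell_1$ objective that extracts one hyperplane at a time. For the $K$-subspaces objective under random models, Wang et al. [9] proved convergence from a spectral initialization, and Liu et al. [10] bounded the error of global minimizers. We know of no earlier global landscape theorem for (1).

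**Borrowed Ideas.** Removing spurious minimizers by enlarging a dimension is familiar from Burer–Monteiro factorization [11], where Waldspurger and Waters [12] proved an essentially matching converse. Summing a Hessian over a family of test directions is also common in that literature. Our descent paths follow a null direction until a new constraint becomes tight, as in Beck–Fiala rounding [13]. The invariant in our criterion comes from Lovász's work on matroids [14]. To pass from landscapes to algorithms, we adapt the arguments of Absil et al. [15] and Lee et al. [16].

## 4 Our Contribution

- (*Exact criterion*) For $c\le2$ and $b\ge K$, we characterize the unions on which (1) has no spurious minimizer for any data (Theorems 1 and 2). On these unions, the Hessian of $\log F$ has an eigenvalue at most $-2/c$ at *every* point with $F>0$.
- (*Arbitrary codimension*) For larger $c$ this criterion is no longer sufficient. We prove a second dimension count, valid for every $c$, with an optimal constant (Theorem 3).
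- (*Global convergence*) Under either condition, Algorithm 1 with rule (3) converges to a global minimizer from almost every start (Theorem 4).

## 5 Technical Background

**Riemannian Geometry.** Since $F$ depends only on the $U_i$, we regard it as a function on a product of $b$ Grassmannians. A tangent vector is a tuple $V=(V_i)$ of $D\times c$ matrices with $A_i^\top V_i=0$, and $\|V\|$ is its Frobenius norm. The curve
$$
A_i(t):=(A_i+tV_i)(I+t^2V_i^\top V_i)^{-1/2} \tag{4}
$$
has zero initial acceleration, so second derivatives along it compute Riemannian Hessians. With $y=A_i^\top p$, we have
$$
\|A_i(t)^\top p\|^2=\|y+tV_i^\top p\|^2-t^2\|V_iy\|^2+O(t^3). \tag{5}
$$
The left side vanishes identically if $y=V_i^\top p=0$.

**Definition 1.** $F$ is *benign* if its Hessian has a negative eigenvalue at every stationary point with $F>0$. A local minimizer is *spurious* if it is not global, and *non-degenerate* if its Hessian is positive definite.

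**Dilworth Truncation.** For $B\subset\{1,\dots,K\}$, write $S_B:=\sum_{k\in B}S_k$. Define
$$
\rho:=\min_{\mathcal B}\sum_{B\in\mathcal B}(\dim S_B-1), \tag{6}
$$
where $\mathcal B$ ranges over the partitions of $\{1,\dots,K\}$. We always have $\rho\le\min\{\sum_k(d_k-1),\,D-1\}$. Equality holds for generic subspaces, because then $\dim S_B=\min\{\sum_{k\in B}d_k,\,D\}$. In general, $\rho$ is computable in polynomial time [17].

**Lemma 1 (Lovász [14]; see also [17]).** *A generic hyperplane $H$ through the origin contains no $S_k$ and satisfies $\dim\sum_k(H\cap S_k)=\rho$.*

**Notations.** Fix labels $k(j)$ with $p_j\in S_{k(j)}$. Put $y_{ij}:=A_i^\top p_j$ and $F_j:=\prod_i\|y_{ij}\|^2=w_{ij}\|y_{ij}\|^2$.

## 6 Landscape

### 6.1 One or Two Normals per Block

**Theorem 1.** *Let $c\in\{1,2\}$ and $b(r-\rho)\ge K$.*

1. *For all data on $\bigcup_kS_k$ and every $A$ with $F(A)>0$,*
$$
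\lambda_{\min}\big(\operatorname{Hess}\log F(A)\big)\le-2/c. \tag{7}
$$
*In particular, $F$ is benign.*
2. *If $c=1$, every $A$ is joined to a configuration with $\bigcup_kS_k\subset\bigcup_iU_i$ by at most $K$ arcs of the form (4). The path does not depend on the data, and $\prod_i|A_i^\top p|$ is non-increasing along it for every $p\in\bigcup_kS_k$.*

The idea is to move each block so that its residual is only *rescaled* on each $S_k$. A dimension count lets us balance these rescalings across blocks to first order. The product then decreases at second order, as $(1+t)(1-t)$ does. For $c=2$, the scale factors are complex numbers.

Part 2 applies to any loss that increases with the products $\prod_i|A_i^\top p_j|$, including the zero-smoothing limit of the Huber formulation in [1]. Since (7) involves no condition number, it also gives stability under noise.

**Corollary 1.** *Under the assumptions of Theorem 1, let $\tilde F$ be the objective for points $\tilde p_j$ with $\|\tilde p_j-p_j\|\le\epsilon$ and $\|p_j\|,\|\tilde p_j\|\le1$. Every stationary point of $\tilde F$ with positive semidefinite Hessian has $\tilde F\le Cm\epsilon$, where $C$ depends only on $b$ and $D$.*

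The condition $r>\rho$ is necessary in every codimension.

**Theorem 2.** *Let $b\ge K$ and $\max_kd_k\le r\le\rho$. For suitable $m$ and labels, there is a non-empty open set of unit-norm data $p_j\in S_{k(j)}$, spanning each $S_k$, for which $F$ has a non-degenerate spurious minimizer. Started near it, Algorithm 1 keeps $F$ bounded away from zero under both (2) and (3).*

**Example 4 (Two Orthogonal Planes, cont.).** Here $\rho=2$. Fitting two planes falls under Theorem 2, and fitting two hyperplanes falls under Theorem 1.

**Example 5 (Motion Segmentation, cont.).** Here $\rho\le3K$. Fitting $K$ hyperplanes is therefore benign once $2f\ge3K+2$, for all motions and all tracked points.

### 6.2 Any Number of Normals per Block

For $c\ge3$ we replace exact rescalings by their least-squares approximations. A trace inequality controls the total error.

**Theorem 3.** *Let $b\ge K$, and let $c$ be arbitrary. If*
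$$
r\ \ge\ \sum_{k=1}^K\Big(d_k-\frac12\Big), \tag{8}
$$
*then $F$ is benign for all data on $\bigcup_kS_k$.*

*The constant $\frac12$ cannot be replaced by a larger one. For $K=4^n$ with $n\ge1$, and $r=(K-\sqrt K)/2$, there are data on $K$ independent lines for which $F$ has a non-degenerate spurious minimizer for every $b\ge K$.*

Lines have $\rho=0$, and the example with $K=4$ has $c=3$. So Theorem 1 already fails with three normals.

**Example 6 (Independent Subspaces, cont.).** Here $\rho=D-K$. By Theorem 1, fitting just two hyperplanes is benign. By Theorem 3, so is fitting $K$ subspaces of any codimension $c\le K/2$.

We can now settle the formulation with the true parameters.

**Corollary 2.** *Let $b=K\ge2$, and let the $S_k$ be distinct subspaces of common dimension $d=r$.*

1. *If $d\ge2$, every such union carries data with a spurious minimizer.*
2. *If $d=1$, then $F$ is benign for all such unions and all data if and only if $\min\{K,D\}\le3$.*

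## 7 Global Convergence

**Theorem 4.** *The iterates of Algorithm 1 with rule (3) converge to a stationary point. If $F$ is benign, the limit satisfies $F=0$ for almost every initialization.*

The number $N$ of inner iterations may be arbitrarily large, because (3) is a diffeomorphism for every admissible $\varphi$. Theorems 1, 2, and 4 together give the following.

**Corollary 3.** *Let $c\in\{1,2\}$, $b\ge K$, and $r\ge\max_kd_k$. These statements are equivalent:*

1. *$r>\rho$.*
2. *$F$ is benign for all data on $\bigcup_kS_k$.*
3. *$F$ has no spurious minimizer for any such data.*
4. *For all such data, Algorithm 1 with rule (3) converges to a global minimizer from almost every initialization.*

A global minimizer covers the data by subspaces that may be too large. Recursion removes the excess. Given a point set, run Algorithm 1 with rule (3) and $c=1$ inside its span, from a uniformly random start. If the limit has $F>0$, return the span. Otherwise, recurse on the points of each limiting hyperplane that contains any.

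**Corollary 4.** *Let $b\ge K$. Suppose that the data on each $S_k$ cannot be covered by $b$ proper subspaces of $S_k$, and that*
$$
\sum_{k\in B}d_k-\dim S_B\le|B|-2\qquad\text{whenever }|B|\ge2. \tag{9}
$$
*Then, almost surely, the maximal subspaces returned are exactly $S_1,\dots,S_K$.*

Condition (9) holds for independent subspaces, and for generic subspaces with $\sum_k(d_k-1)\le D-2$.

## 8 Conclusion

With one or two normals per block, a single integer $\rho$ decides whether the GPCA objective is benign for all data on a union of subspaces. With more normals, a guarantee survives, but the saving per subspace drops from one dimension to one half.

The results have limits. For $c\ge3$, we have an optimal constant but no criterion for each individual union. Theorem 4 gives no iteration bound and does not cover rule (2), which is not invertible. Finally, when $r>\rho$, any $r$ independent data points span a space containing some $S_k$, so noiseless data can also be covered by elementary linear algebra. Theorem 2 shows that a global guarantee beyond this regime must assume something about the data, and Example 1 shows that balance and isotropy are not enough.

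## A Proofs of Main Theorems

### A.1 Proof of Theorem 1

Call $k$ *covered* if $S_k\subset U_i$ for some $i$, and assign it to one such $i$. Let $Z_i$ be the set of indices assigned to $i$, and let $L$ be the set of uncovered indices. If $L=\varnothing$ there is nothing to prove, so assume otherwise.

**Rescaling Directions.** Identify $\mathbb R^c$ with $\mathbb K=\mathbb R$ if $c=1$, and with $\mathbb K=\mathbb C$ if $c=2$. A real $D\times c$ matrix $V$ then corresponds to the $\mathbb K$-linear functional on $\mathbb K^D$ that extends $p\mapsto V^\top p$. This correspondence is bijective. Let $\ell_i$ be the functional of $A_i$, and let $S^{\mathbb K}$ denote the $\mathbb K$-span of $S$.

Let $\mathcal V_i$ be the space of functionals that vanish on

- $\operatorname{range}(A_i)^{\mathbb K}$,
- $S_k^{\mathbb K}$ for every $k\in Z_i$,
- $S_k^{\mathbb K}\cap\ker\ell_i$ for every $k\in L$.

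The first condition makes $V_i\in\mathcal V_i$ a tangent vector. The third gives scalars $\gamma_{ik}\in\mathbb K$, depending $\mathbb K$-linearly on $V_i$, such that
$$
V_i^\top p=\gamma_{ik}\,A_i^\top p\qquad(p\in S_k,\ k\in L). \tag{10}
$$

To count conditions, take a partition attaining (6). If a part $B$ meets $L$, then $\ell_i$ does not vanish on $S_B^{\mathbb K}$. The subspaces that $B$ contributes to the list then all lie in $S_B^{\mathbb K}\cap\ker\ell_i$, which has dimension $\dim S_B-1$. If $B$ misses $L$, it contributes at most $\dim S_B$ conditions, and none unless it meets $Z_i$. Hence $n_i:=\dim_{\mathbb K}\mathcal V_i\ge r-\rho-|Z_i|$, and
$$
\sum_in_i\ge b(r-\rho)-(K-|L|)\ge|L|. \tag{11}
$$

**Expansion.** Follow (4) with $V_i\in\mathcal V_i$. A term with $F_j=0$ stays zero. Indeed, some $i$ has $A_i^\top p_j=V_i^\top p_j=0$, by the second condition if $k(j)$ is covered and by (10) otherwise.

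If $F_j>0$, then $k=k(j)\in L$. Put $\hat y_{ij}:=y_{ij}/\|y_{ij}\|$. By (5) and (10),
$$
\log\frac{F_j(t)}{F_j}=2t\sum_i\operatorname{Re}\gamma_{ik}-t^2\sum_i\Big(\operatorname{Re}(\gamma_{ik}^2)+\|V_i\hat y_{ij}\|^2\Big)+O(t^3). \tag{12}
$$
Define a real quadratic form on $\mathcal V_i$ by
$$
Q_i(V_i):=\sum_{j:F_j>0}\frac{F_j}{F}\Big(\operatorname{Re}(\gamma_{i,k(j)}^2)+\|V_i\hat y_{ij}\|^2\Big).
$$

We claim that $Q_i(V_i)\ge\|V_i\|^2/c$ on a real subspace $\mathcal V_i^+$ of real dimension at least $n_i$. For $c=1$, take $\mathcal V_i^+=\mathcal V_i$.

For $c=2$, multiplying $V_i$ by $\sqrt{-1}$ negates $\gamma_{ik}^2$. It also replaces $\hat y_{ij}$ in the last term by an orthogonal unit vector. Thus
$$Q_i(V_i)+Q_i(\sqrt{-1}\,V_i)=\|V_i\|^2.$$
The form $Q_i-\frac12\|\cdot\|^2$ therefore has equally many positive and negative eigenvalues, on a space of real dimension $2n_i$. This proves the claim.

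**Part 1.** Require $\sum_i\operatorname{Re}\gamma_{ik}$ to take the same value, say $\theta$, for all $k\in L$. These are $|L|-1$ homogeneous real linear conditions. By (11), they have a non-zero solution $V\in\bigoplus_i\mathcal V_i^+$. Exponentiating (12) and summing over $j$ gives
$$
F(t)=F\,e^{2\theta t}\Big(1-t^2\sum_iQ_i(V_i)+O(t^3)\Big).
$$
Hence $(\log F)''(0)\le-\frac2c\|V\|^2$, which is (7). At a stationary point, $\operatorname{Hess}\log F=(\operatorname{Hess}F)/F$, so $F$ is benign.

**Part 2.** For $c=1$, the construction of $V$ does not involve the data. Replace $V$ by $-V$ if necessary, so that $\theta\le0$. Covered subspaces stay covered along (4). On $S_k$ with $k\in L$, the product $\prod_iA_i^\top p$ is multiplied by
$$
\prod_i\frac{1+t\gamma_{ik}}{\sqrt{1+t^2\|V_i\|^2}}.
$$
While all $1+t\gamma_{ik}$ are positive, $\sum_i\log(1+t\gamma_{ik})$ is concave with initial slope $\theta\le0$. So the multiplier is non-increasing for these $t\ge0$.

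If some $\gamma_{ik}$ is negative, stop when the first of the factors $1+t\gamma_{ik}$ vanishes. One more subspace is then covered. Otherwise all $\gamma_{ik}$ are zero, and we follow the arc to its endpoint $t=\infty$. There a non-zero $V_i$ becomes a normal and covers all of $L$. After at most $K$ repetitions, every subspace is covered. ∎

### A.2 Proof of Theorem 2

Choose hyperplanes $H_1,\dots,H_b$ as in Lemma 1. By genericity, we may also require $H_i\cap S_k\ne H_l\cap S_k$ whenever $i\ne l$ and $d_k\ge2$. Then $H_i\cap S_k$ is spanned by its points outside $\bigcup_{l\ne i}H_l$.

Since $r\le\rho$, we can pick $r$ independent unit vectors in $H_i\cap\bigcup_kS_k$ that lie in no other $H_l$. Call them the *anchors* of block $i$, and let $U_i^0\subset H_i$ be their span.

Let $F^0$ be the objective formed from all anchors. It vanishes at $U^0$, where
$$
\operatorname{Hess}F^0[V,V]=2\sum_i\ \sum_{p_j\text{ an anchor of }i}w_{ij}\|V_i^\top p_j\|^2 .
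$$
These weights are positive, the anchors span $U_i^0$, and the columns of $V_i$ lie in $U_i^0$. So this Hessian is positive definite.

No $H_i$ contains any $S_k$, so each $S_k$ has a basis of unit vectors outside $\bigcup_iH_i$. Let $F^1$ be the objective formed from these bases. Then $F^1(U^0)>0$.

Take as data these bases together with $M$ copies of every anchor, so that $F/M=F^0+F^1/M$. For large $M$, the implicit function theorem gives a non-degenerate local minimizer $\hat U$ near $U^0$ with $F(\hat U)>0$. It is spurious because $\min F=0$. It persists under small perturbations of the data, which gives the open set.

The Hessian of block $i$ at $\hat U$ is positive definite. Hence $\hat U_i^\perp$ is the bottom eigenspace of $C_i$, with a spectral gap. Under either rule, each block update therefore fixes $\hat U$ and is continuous there. It also does not increase $F$; for rule (3), see (15) below.

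Take a compact neighborhood $\mathcal N$ on which $\hat U$ is the unique minimizer, and a smaller neighborhood $\mathcal N'$ that every block update maps into $\mathcal N$. For small $\epsilon>0$, the set $\{U\in\mathcal N:F(U)<F(\hat U)+\epsilon\}$ lies in $\mathcal N'$ and is therefore invariant. On it, $F\ge F(\hat U)>0$. ∎

### A.3 Proof of Theorem 3

Put $\eta:=\sum_kd_k-r$, so that (8) reads $2\eta\le K$. Let $A$ be stationary with $F>0$. Define
$$G_k:=\sum_{k(j)=k}F_j,\qquad L:=\{k:G_k>0\}.$$

**The Hessian.** Set $\|V_i\|_i^2:=\sum_jw_{ij}\|V_i^\top p_j\|^2$. Define $u_i\in\mathbb R^m$, linearly in $V_i$, by
$$
u_{ij}:=\sqrt{F_j}\,\frac{\langle y_{ij},V_i^\top p_j\rangle}{\|y_{ij}\|^2}\quad\text{if }F_j>0,\qquad u_{ij}:=0\quad\text{otherwise}.
$$
Then $\|u_i\|\le\|V_i\|_i$. Stationarity says that $u_i\perp(\sqrt{F_j})_j$. By (5),
$$
\tfrac12\operatorname{Hess}F[V,V]=\sum_i\|V_i\|_i^2+2\sum_{i\ne l}\langle u_i,u_l\rangle-\sum_{i,j}w_{ij}\|V_iy_{ij}\|^2. \tag{13}
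$$

Suppose a non-zero $v\in U_i$ is orthogonal to every $p_j$ with $w_{ij}>0$. Choose $j$ with $F_j>0$, take $V_i=vy_{ij}^\top$, and set the other blocks to zero. Then (13) is negative and we are done. We may thus assume that no such $v$ exists, so each $\|\cdot\|_i$ is a Euclidean norm.

For $k\in L$, let $\chi_k\in\mathbb R^m$ have entries $\sqrt{F_j/G_k}$ when $k(j)=k$, and zeros elsewhere. These vectors are orthonormal, and their span contains $(\sqrt{F_j})_j$. Write $u_i=g_i+\delta_i$, where $g_i$ is the orthogonal projection onto that span. By stationarity, all the $g_i$ lie in one fixed space of dimension $|L|-1$. Define
$$
Q(V):=\sum_i\big(\|V_i\|_i^2-2\|g_i\|^2\big)+2\sum_{i\ne l}\langle\delta_i,\delta_l\rangle .
$$
From (13) and $\sum_{i\ne l}\langle\delta_i,\delta_l\rangle\ge-\sum_i\|\delta_i\|^2$, we obtain
$$
\tfrac12\operatorname{Hess}F[V,V]\le Q(V)+2\Big\|\sum_ig_i\Big\|^2,\qquad Q(V)\ge-\sum_i\|V_i\|_i^2. \tag{14}
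$$
It suffices to show that $Q$ has at least $|L|$ negative eigenvalues. Its negative subspace then contains a non-zero $V$ with $\sum_ig_i=0$.

**A Trace Inequality.** Fix $i$. Consider real functions on $\{j:w_{ij}>0\}$, with the inner product weighted by $w_{ij}$. Let $\tilde E$ consist of the functions $j\mapsto v_{k(j)}^\top p_j$, with arbitrary $v_1,\dots,v_K\in\mathbb R^D$. Let $E\subset\tilde E$ consist of the functions $j\mapsto v^\top p_j$ with $v\in U_i$. Then $\dim E=r$, and its codimension in $\tilde E$ is
$$
\eta_i:=\sum_kd_{ik}-r,\qquad d_{ik}:=\dim\operatorname{span}\{p_j:k(j)=k,\ w_{ij}>0\}.
$$

The map $V_i\mapsto(V_i^\top p_j)_j$ is an isometry from $\|\cdot\|_i$ onto the space $E^c$ of $c$-tuples of functions in $E$. Under it, $\langle u_i,\chi_k\rangle$ becomes the inner product with the unit vector
$$\Phi_k:=\big(\mathbf 1_{k(j)=k}\,y_{ij}/\sqrt{G_k}\big)_j\in\tilde E^c.$$
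Let $f$ run through an orthonormal basis of $\tilde E\cap E^\perp$. By Cauchy–Schwarz,
$$
\sum_{k\in L}\operatorname{dist}(\Phi_k,E^c)^2=\sum_f\sum_{k\in L}\frac1{G_k}\Big\|\sum_{k(j)=k}w_{ij}f_jy_{ij}\Big\|^2\le\sum_f\sum_jw_{ij}f_j^2=\eta_i .
$$
So the map $V_i\mapsto g_i$ has squared Hilbert–Schmidt norm at least $|L|-\eta_i$.

Let $\mathcal W_i$ be the orthogonal complement of its kernel with respect to $\|\cdot\|_i$. Then $\dim\mathcal W_i\le|L|-1$. The cross terms of $Q$ do not contribute to its trace on $\bigoplus_i\mathcal W_i$, so that trace is at most
$$\sum_i\big(|L|-1-2(|L|-\eta_i)\big)=-\sum_i(|L|+1-2\eta_i).$$
By (14), all eigenvalues are at least $-1$. Hence at least $\sum_i(|L|+1-2\eta_i)$ of them are negative.

**Counting.** Let $z:=K-|L|$, and take $k\notin L$. Points with label $k$ and $w_{ij}>0$ lie in $U_i$. If $d_{ik}=d_k$, then $S_k\subset U_i$, which forces $d_{lk}=0$ for every $l\ne i$. In all cases, therefore, $\sum_id_{ik}\le b(d_k-1)+1$. It follows that $\sum_i\eta_i\le b\eta-(b-1)z$, and
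$$
\sum_i(|L|+1-2\eta_i)\ge b(K+1-2\eta)+(b-2)z\ge K-z=|L|.
$$
Thus $F$ is benign.

**Optimality.** Let $H:=(2I_4-\mathbf 1\mathbf 1^\top)^{\otimes n}$. This symmetric matrix has entries $\pm1$ and unit diagonal, and $H^2=KI$. So $\Pi:=\frac12(I-H/\sqrt K)$ is a projection of rank $r$ with constant diagonal $r/K$.

Choose $x_k\in\mathbb R^r$ with Gram matrix $\Pi$. For any $c\ge K-r$, choose unit vectors $z_k\in\mathbb R^c$ with Gram matrix $(I-\Pi)/(1-r/K)$. Then
$$\sum_kx_kx_k^\top=I,\qquad\sum_kz_kx_k^\top=0.$$
The Gram matrix of the matrices $z_kx_k^\top$ has diagonal $r/K$, equal off-diagonal entries, and zero row sums. Its largest eigenvalue is therefore $r/(K-1)<\frac12$.

Take the linearly independent points $p_k=(x_k,\epsilon z_k)$, and put every $U_i=\mathbb R^r\times\{0\}$. Write $V_i^\top=[\epsilon X_i,\ 0]$ and $a_{ik}:=z_k^\top X_ix_k$. Since $\sum_ka_{ik}=0$, this point is stationary. By (5), the coefficient of $t^2$ in $\epsilon^{-2b}F(t)$ is
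$$
\sum_i\Big(\|X_i\|^2-2\sum_ka_{ik}^2-\epsilon^2\sum_k\|X_i^\top z_k\|^2\Big)+2\sum_k\Big(\sum_ia_{ik}\Big)^2.
$$
This is at least $\big(1-\frac{2r}{K-1}-K\epsilon^2\big)\sum_i\|X_i\|^2$. For small $\epsilon>0$, we obtain a non-degenerate minimizer with $F=K\epsilon^{2b}>0$. Finally, $r/K\to\frac12$ as $n\to\infty$. ∎

### A.4 Proof of Theorem 4

**Descent.** Consider one block update. Write $C=C_i$, $\psi=-\log\varphi$, and $\Psi=\psi(C)$. On $[0,\Lambda]$ we have $0<\kappa_0\le\psi'\le\kappa_1$ for some constants.

Let $P(s)$ be the orthogonal projection onto $e^{-s\Psi}\operatorname{range}(A_i)$. The update takes $P(0)$ to $P(1)$, and
$$
\dot P=-(I-P)\Psi P-P\Psi(I-P),\qquad \frac{d}{ds}\operatorname{tr}(CP)=-\big\langle[C,P],[\Psi,P]\big\rangle.
$$
Put $h(s):=\|[C,P(s)]\|$, a constant multiple of the norm of the block gradient. In an eigenbasis of $C$, one reads off
$$\tfrac{d}{ds}\operatorname{tr}(CP)\le-\kappa_0h^2,\qquad\|\dot P\|=\|[\Psi,P]\|\le\kappa_1h.$$
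Thus $|\dot h|\le\Lambda\kappa_1h$, and $h(s)$ is comparable to $h(0)$ on $[0,1]$. With uniform constants $\kappa,\kappa'>0$, we get
$$
F_{\rm old}-F_{\rm new}\ge\kappa\,h(0)^2,\qquad\|P(1)-P(0)\|\le\kappa'h(0). \tag{15}
$$

**Convergence.** Let $a_t^2$ be the sum of $h(0)^2$ over sweep $t$, and let $\Delta_t:=F(A^t)-\lim_sF(A^s)$. By (15), we have $\Delta_t-\Delta_{t+1}\ge\kappa a_t^2$, and the sweep moves a distance $O(a_t)$. Since $F$ is smooth on a compact manifold, also $\|\operatorname{grad}F(A^t)\|=O(a_t)$.

If some $\Delta_t=0$, the iterates stop at a stationary point. Otherwise, the Łojasiewicz inequality for the analytic function $F$, together with compactness, gives $\theta\in(0,1)$ with $\Delta_t^\theta=O(a_t)$. Hence
$$
\Delta_t^{1-\theta}-\Delta_{t+1}^{1-\theta}\ge(1-\theta)\kappa\,a_t^2/\Delta_t^\theta\ge\kappa''a_t
$$
for large $t$. So $\sum_ta_t<\infty$, and the iterates converge to a stationary point.

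**Saddle Avoidance.** Since $C_i$ does not depend on block $i$, each update is a diffeomorphism, whose inverse uses $1/\varphi$. For a diffeomorphism, the points whose orbits converge to a fixed point with Jacobian of spectral radius greater than one form a null set [16, Theorem 2]. It remains to verify this spectral condition at a stationary point whose Hessian $\mathcal H$ has a negative eigenvalue.

Choose an orthonormal eigenbasis of $C_i$, with eigenvalues $\lambda_\alpha$ on $\operatorname{range}(A_i)$ and $\lambda_\beta$ on $U_i$. For a tangent vector $V$, let $X_{\beta\alpha}$ be the entries of $V_i$ in this basis. Let $\dot C$ be the derivative of $C_i$ along $V$. Block $i$ of $\mathcal HV$ has entries
$$
g_{\beta\alpha}=2\big((\lambda_\beta-\lambda_\alpha)X_{\beta\alpha}+\dot C_{\beta\alpha}\big).
$$
Write $\varphi[\cdot,\cdot]$ for the divided difference of $\varphi$. Differentiating (3) gives
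$$
X^+_{\beta\alpha}=\frac{\varphi(\lambda_\beta)X_{\beta\alpha}+\varphi[\lambda_\alpha,\lambda_\beta]\dot C_{\beta\alpha}}{\varphi(\lambda_\alpha)}=X_{\beta\alpha}-M_{\beta\alpha}g_{\beta\alpha},
$$
where $M_{\beta\alpha}:=-\varphi[\lambda_\alpha,\lambda_\beta]/(2\varphi(\lambda_\alpha))>0$. Moreover,
$$2(\lambda_\beta-\lambda_\alpha)M_{\beta\alpha}=1-\varphi(\lambda_\beta)/\varphi(\lambda_\alpha)<1.$$
Hence the linearized update decreases $q(V):=\langle V,\mathcal HV\rangle$ by at least $\sum M_{\beta\alpha}g_{\beta\alpha}^2$.

Let $J$ be the Jacobian of a full sweep. The quadratic form $q(V)-q(JV)$ is positive semidefinite. If it vanishes at $V$, then no block moves and $\mathcal HV=0$. It therefore dominates $\sigma|q(V)|$ for some $\sigma>0$. Starting from $q(V)<0$, we get $q(J^tV)\le(1+\sigma)^tq(V)$. So $J$ has spectral radius greater than one. ∎

## B Auxiliary Results

### B.1 Verification of Example 1

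For symmetric $2\times2$ matrices $X,X'$, the three points in one plane satisfy
$$\sum_p(p^\top Xp)(p^\top X'p)=\tfrac38\big(\operatorname{tr}X\operatorname{tr}X'+2\operatorname{tr}(XX')\big).$$
Let $X_i,Y_i$ be the diagonal $2\times2$ blocks of $A_iA_i^\top$. If $X_i$ has eigenvalues $1-\alpha_i\ge\beta_i$, then $Y_i$ has eigenvalues $1-\beta_i\ge\alpha_i$, where $\alpha_i,\beta_i\ge0$. Put $s:=\alpha_1+\beta_1+\alpha_2+\beta_2$.

Bound $\operatorname{tr}(X_1X_2)$ and $\operatorname{tr}(Y_1Y_2)$ from below by pairing eigenvalues in opposite order. This gives
$$
\tfrac83F\ge2+2s-6(\alpha_1\beta_2+\alpha_2\beta_1)\ge2+2s-\tfrac32s^2 .
$$
Thus $F\ge3/4$ whenever $s\le4/3$. The stated pair has $s=0$ and $F=3/4$. ∎

### B.2 Proof of Corollary 1

Along (4) with $\|V\|=1$, each term of the objective is smooth in $(t,p,A,V)$. By compactness, $F$ and $\tilde F$ differ at $t=0$ by at most $\delta:=C_0m\epsilon$, and so do their first two derivatives. Here $C_0$ depends only on $b$ and $D$.

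At the given point, therefore, $|F'|\le\delta$ and $F''\ge-\delta$ in every unit direction. If $F>0$, then (7) supplies a direction with
$$F^2\le(F')^2-FF''\le\delta^2+\delta F.$$
Hence $F\le2\delta$ and $\tilde F\le3\delta$. ∎

### B.3 Proof of Corollary 2

Let $d\ge2$. A partition that keeps $S_1$ and $S_2$ together has value at least $d$ in (6). One that separates them has value at least $2(d-1)\ge d$. So $\rho\ge r$, and Theorem 2 applies.

Let $d=1$, so that $\rho=0$. If $D\le3$, Theorem 1 applies.

If $K\le3<D$, the data lie in a three-dimensional space $W$. At a stationary point with $F>0$ and positive semidefinite Hessian, each $U_i$ is spanned by a top eigenvector of $C_i\ne0$. Hence $U_i\subset W$, and restricting to lines in $W$ contradicts the case $D=3$.

If $K,D\ge4$, use the four lines of Appendix A.3 with $c=D-1$. Add $K-4$ further lines, each carrying one point of sufficiently small norm. The non-degenerate spurious minimizer persists. ∎

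### B.4 Proof of Corollary 4

By (9), distinct $S_k$ meet only at zero. Consider a point set in the recursion whose labels form a set $B$ with $|B|\ge2$. Let $S_k'\subset S_k$ be the span of its points with label $k$.

The left side of (9) is the nullity of the summation map $\bigoplus_{k\in B}S_k\to\mathbb R^D$. It cannot increase when we restrict to the $S_k'$. Hence
$$\sum_{k\in B}(\dim S_k'-1)\le\dim S_B'-2.$$
By Theorems 1 and 4, this point set is almost surely split. Dimensions drop at each split, so the recursion is finite, and every returned subspace lies in a single $S_k$.

Now suppose that a set containing all the data of $S_k$ is split. By the covering assumption, one of the $b$ hyperplanes contains $S_k$. Some terminal set therefore contains all these data, and its span is $S_k$. ∎
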